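\documentclass[11pt]{article}
\usepackage[scale=.72,centering]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{defn}[equation]{Definition}
\renewcommand{\theenumi}{(\alph{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textsc{#1}: }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\UI}{\mathbb{U}}
\newcommand{\SIG}{\mathbb{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
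\newcommand{\one}{\mathbf{1}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Ar}{\mathrm{Ar}}
\newcommand{\Ch}{\mathrm{Ch}}

\title{Axiomatizability and the weighing of reasons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The quantified preference logic of \citet{OW12b} is studied under the
assumption that overall utility is computed from $n\ge 2$ reasons by a rule
$F:\R^n\to\R$. No nonempty class of strictly increasing rules has a
recursively enumerable set of validities. More generally, a unanimity
principle for monotone rules admits a nonempty axiomatizable class just in
case it admits a dictatorship. A class of continuous rules defined by an
effective list of universal weak-inequality laws is axiomatizable just in
case its upper contour sets are determined by boundedly many thresholds.
\end{abstract}

\section{Introduction}

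\citet{OW12a} analyze preference by means of modal connectives $\succeq_X$
indexed by sets $X$ of reasons, and \citet{OW12b} add quantifiers. The idea is
roughly this.
\begin{quote}
An agent pictures one situation in which $\varphi$ holds and another in which
$\psi$ holds. The formula $\varphi\succeq_X\psi$ says that the reasons in $X$,
taken together, favor the first at least as much as the second.
\end{quote}

\noindent
Suppose that you are choosing a job, and care about salary and about daylight
in the office. Each reason has a utility scale, and a third scale records how
things stand all told. The basic semantics leaves the three scales unrelated.
But if your preference is based on your reasons, then the third scale should
be computed from the other two. You might add them, or attend only to the
lower one. Or you might merely see to it that a gain on one scale, with no
loss on the other, counts as a gain overall. Each policy makes new sentences
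valid.

\citet{OW12b} show that the validities of the basic logic are recursively
enumerable. Following \citet[\S7.2]{KLST}, they also give a formula under
which the combined utility of an option is \emph{some} function of its
separate utilities. Our purpose is to determine what can be demanded of that
function without losing the possibility of a complete axiomatization. Call
any function $F:\R^n\to\R$ a \emph{rule}, where $n\ge2$ is the number of
reasons. Call a class of rules \emph{axiomatizable} if the sentences valid
under all of its members are recursively enumerable. There are three main
results.

The first is an impossibility theorem in the manner of \citet{Arrow}. Every
nonempty class of strictly increasing rules has a $\Pi^1_1$-hard set of
validities. No continuity, additivity or definability is assumed. The same
holds for monotone rules subject to any unanimity principle that excludes
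dictatorships (Theorem \ref{imposs}). The class of all strictly increasing
rules, which embodies just the third policy above, has a $\Pi^1_2$-complete
logic (Theorem \ref{exact}).

The second concerns continuous rules. The \emph{rank} of a rule is the number
of thresholds per reason needed to settle whether overall utility exceeds a
given level. A class of continuous rules defined by an effective list of
universal weak-inequality laws is axiomatizable if and only if its ranks are
bounded (Corollary \ref{dich}). Boundedness is necessary for arbitrary classes
of continuous rules, and it implies that each rule is locally governed by a
single reason on a dense open set.

The third concerns single rules that are continuous and commute with adding a
constant to all the scales. Such a rule is axiomatizable just in case, after
shifting the origins of the scales, it is built from $\max$ and $\min$ alone
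(Theorem \ref{single}).

Axiomatic treatments of reason-based preference appear in \citet{OW13}. The
closest precedent for our results that we know is due to \citet{Montagna}, who
shows that the predicate fuzzy logic of a class of continuous t-norms is
recursively axiomatizable only when the class consists of the minimum. There
the function is an associative connective of the language. Here it need obey
no algebraic law, and formulas can neither iterate it nor compare values on
different scales. Other failures of axiomatizability for real-valued semantics
are proved by \citet{AH} and \citet{BPZ}. From the latter we take the idea of
enforcing finiteness through the absence of a dense ordering. The
lexicographic argument that supplies this absence goes back to \citet{Debreu};
\citet{OW12b} use it to bound the size of a domain.

\section{Language}

\subsection{Formulas}

Fix $n\ge2$ and let $N=\{1,\dots,n\}$ be the set of reasons. The utility
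indices are $\UI=\{\{1\},\dots,\{n\},N\}$, and we write $j$ for $\{j\}$ in
subscripts. Fix also a decidable set $\SIG$ of predicates that contains a
unary predicate $P$.

Atomic formulas are formed from $\SIG$, identity and individual variables.
Further formulas are formed with $\neg$, $\wedge$, $\exists$, and the binary
connectives $\succeq_X$ for $X\in\UI$. Strict preference $\prec_X$,
indifference $\approx_X$ and the converse $\preceq_X$ have their usual
definitions. We write $\lozenge\varphi$ for $\varphi\succeq_1\varphi$.

\subsection{An example}\label{exSec}

Let $n=2$, with reason $1$ for salary and reason $2$ for daylight. Let $Px$
say that you take job $x$ and sit in a windowless office. Let $Qx$ say that
you take job $x$ and get a window. Consider the conjunction of the following
sentences.
\begin{equation}\label{jobs}
\begin{array}{l}
\forall x\,((Px\approx_1Qx)\wedge(Px\prec_2Qx))\\[2pt]
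\forall xy\,((Px\approx_2Py)\wedge(Qx\approx_2Qy))\\[2pt]
\forall xy\,((Px\prec_1Py)\rightarrow(Qx\prec_NPy))\\[2pt]
\exists xy\,(Px\prec_1Py)\\[2pt]
\forall xy\,((Px\prec_1Py)\rightarrow\exists z\,((Px\prec_1Pz)\wedge(Pz\prec_1Py)))
\end{array}
\end{equation}
Thus a window is welcome but never makes up for lower pay, and the salaries on
offer are densely ordered. These attitudes respect the principle that an
improvement on one scale, with no loss on the other, is an improvement
overall. We shall see that they nonetheless conform to no strictly increasing
function on $\R^2$.

\section{Semantics}

\subsection{Models and propositions}

The following definition is from \citet{OW12b}.

\begin{defn}
A \emph{model} $\MM=\langle D,\W,t,u,s\rangle$ consists of:
\begin{enumerate}
\item nonempty sets $D$ of individuals and $\W$ of worlds;
\item a relation $t(w,Q)$ on $D$ of the right arity, for each $w\in\W$ and
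$Q\in\SIG$;
\item a function $u_X:\W\to\R$ for each $X\in\UI$;
\item a world $s(w,A)\in A$ for each $w\in\W$ and nonempty $A\subseteq\W$.
\end{enumerate}
\end{defn}

Relative to an assignment of individuals to variables, each formula expresses
a \emph{proposition}, the set of worlds at which it is true. The clauses for
atomic formulas, $\neg$, $\wedge$ and $\exists$ are classical. Suppose that
$\theta$ and $\psi$ express $A$ and $B$. Then $\theta\succeq_X\psi$ is true at
$w$ just in case $A$ and $B$ are nonempty and
\[u_X(s(w,A))\ge u_X(s(w,B)).\]
Consequently $\lozenge\theta$ says that $\theta$ is true at some world.

\subsection{Rules}

The \emph{profile} of a world $w$ is the point $(u_1(w),\dots,u_n(w))$ of
$\R^n$.

\begin{defn}
A \emph{rule} is a function $F:\R^n\to\R$. A model \emph{obeys} $F$ just in
case $u_N(w)=F(u_1(w),\dots,u_n(w))$ for every world $w$. Let $\FF$ be a class
of rules.
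\begin{enumerate}
\item A set of sentences is \emph{$\FF$-satisfiable} just in case its members
are jointly true at some world of a model that obeys some $F\in\FF$.
\item $\Val(\FF)$ is the set of sentences whose negations are not
$\FF$-satisfiable.
\item $\FF$ is \emph{axiomatizable} just in case $\Val(\FF)$ is recursively
enumerable (r.e.).
\item $\FF$ is \emph{compact} just in case a set of sentences is
$\FF$-satisfiable whenever its finite subsets are.
\end{enumerate}
\end{defn}

\noindent
Notice that a rule must deliver a verdict on every profile, whether or not it
occurs in a given model. This is the counterpart of Arrow's assumption of an
unrestricted domain. Hardness and completeness will always refer to many-one
reductions.

\section{Basic tools}

\subsection{Establishing axiomatizability}

The first lemma is a version of the translation used in \citet{OW12b}. A proof
is given in the Appendix.

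\begin{lem}\label{trans}
There is a recursively axiomatized first-order theory $T$, and an effective map
from sentences $\varphi$ to first-order formulas $\varphi^\dagger(w)$, as
follows. $T$ has sorts for individuals, worlds and values. Its vocabulary
includes a linear order $<$ on values and symbols $u_X$ for functions from
worlds to values. Moreover:
\begin{enumerate}
\item Each model $\MM$ yields a structure satisfying $T$, with the same worlds
and utilities and with $\langle\R,<\rangle$ as its values.
\item Each structure satisfying $T$ whose values are a suborder of $\R$ yields
a model $\MM$ with the same worlds and utilities.
\end{enumerate}
In both cases, $\varphi$ is true at $w$ in $\MM$ iff the structure satisfies
$\varphi^\dagger(w)$.
\end{lem}

\begin{lem}\label{transfer}
Let $\Gamma$ be a set of first-order sentences in $<$ and an $n$-ary function
symbol $f$, including the axioms for dense linear order without endpoints.
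Suppose that:
\begin{enumerate}
\item $\langle\R,<,F\rangle\models\Gamma$ for all $F\in\FF$;
\item if $\langle\Q,<,f\rangle\models\Gamma$ then $f$ extends to a member of
$\FF$.
\end{enumerate}
Then $\FF$ is compact, and $\Val(\FF)$ can be enumerated effectively from any
enumeration of $\Gamma$.
\end{lem}

\begin{pf}
Let $T'$ consist of $T$, the sentences $\Gamma$ on the sort of values, and
$\forall w\,(u_N(w)=f(u_1(w),\dots,u_n(w)))$. Let $w_0$ be a new constant. We
claim that a set $\Phi$ of sentences is $\FF$-satisfiable iff
$T'\cup\{\varphi^\dagger(w_0)\mid\varphi\in\Phi\}$ is consistent. From left to
right, use (a) and Lemma \ref{trans}(a). Conversely, if the theory is
consistent then it holds in a countable structure. By Cantor's theorem we may
take its values to be $\langle\Q,<\rangle$. Now use (b) and Lemma
\ref{trans}(b). The lemma follows from the claim by the compactness and
completeness of first-order logic.
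\end{pf}

For instance, the class of all rules is axiomatizable. So is $\{F\}$ for any
rule $F$ built from the coordinates by $\max$ and $\min$: let $\Gamma$ state
the definition of $F$ in terms of $<$.

For upper bounds on complexity, define a \emph{presentation} of $\varphi$ to be
a countable structure satisfying $T$ and $\exists w\,\varphi^\dagger(w)$ whose
values are a suborder of $\R$. A presentation, along with its satisfaction
relation, can be coded by a subset of $\Nat$, and the set of codes is
arithmetical. Lemma \ref{trans} and the downward L\"owenheim-Skolem theorem
give:
\begin{equation}\label{present}
\varphi\text{ is $\FF$-satisfiable iff some presentation of $\varphi$ obeys a
member of }\FF.
\end{equation}

\subsection{Refuting axiomatizability}

Consider first-order structures that have a binary relation $\sqsubseteq_X$
for each $X\in\UI$, and finitely many other relations, functions and
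constants. A rule $F$ interprets the $\sqsubseteq_X$ on $\R^n$ by:
\[x\sqsubseteq_jy\ \text{ iff }\ x_j\le y_j,\qquad\qquad
x\sqsubseteq_Ny\ \text{ iff }\ F(x)\le F(y).\]
A structure with universe $A$ is an \emph{$\FF$-structure} if there are
$F\in\FF$ and $v:A\to\R^n$ such that $a\sqsubseteq_Xb$ iff
$v(a)\sqsubseteq_Xv(b)$, for all $a,b\in A$ and $X\in\UI$. The remaining
symbols are unconstrained. The next lemma is also proved in the Appendix.

\begin{lem}\label{coding}
For each finite vocabulary of the foregoing kind there is an effective map
$\sigma\mapsto\sigma^\circ$, from first-order sentences to sentences of
preference logic, with the following property. For every $\FF$, a nonempty set
$\Delta$ of sentences holds in some $\FF$-structure iff
$\{\sigma^\circ\mid\sigma\in\Delta\}$ is $\FF$-satisfiable. The sentences
$\sigma^\circ$ contain no predicates but $P$ and identity, and no nested
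preference connectives.
\end{lem}

All our lower bounds come from configurations of options that can be repeated
any finite number of times, but not densely.

\begin{defn}
A \emph{pattern} is a quantifier-free formula $\gamma(\bar x,\bar y)$ in the
relations $\sqsubseteq_X$, with $\bar x$ and $\bar y$ of equal length. Let $I$
be a linear order. A \emph{$\gamma$-chain of type $I$} for the rule $F$ is a
family $(\bar a_r)_{r\in I}$ of tuples of points of $\R^n$ such that
$\gamma(\bar a_r,\bar a_{r'})$ holds under $F$ whenever $r<r'$. We call
$\gamma$ a \emph{gauge} for $\FF$ just in case no member of $\FF$ has a
$\gamma$-chain of type $\Q$.
\end{defn}

\noindent
We will specify patterns by describing their chains. Any requirement built
from comparisons of like coordinates, or of $F$-values, within one or two
tuples is admissible. In particular, a pattern can require that a coordinate
or a point stay the same throughout a chain.

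\begin{lem}\label{gauge}
Let $\gamma$ be a gauge for $\FF$.
\begin{enumerate}
\item If for every $m\in\Nat$ some member of $\FF$ has a $\gamma$-chain of
length $m$, then $\Val(\FF)$ is $\Pi^0_2$-hard and $\FF$ is not compact.
\item If a single member of $\FF$ has $\gamma$-chains of every finite length,
then $\Val(\FF)$ is $\Pi^1_1$-hard.
\item If for every countable ordinal $\alpha$ some member of $\FF$ has a
$\gamma$-chain of type $\alpha$, then $\Val(\FF)$ is $\Pi^1_2$-hard.
\end{enumerate}
\end{lem}

\begin{pf}
By Lemma \ref{coding} we may work with satisfiability in $\FF$-structures. Let
$\Ar$ be the conjunction of the axioms for nonnegative parts of discretely
ordered rings, together with $\forall x\exists y\,(x=2y\vee x=2y+1)$. Every
structure satisfying $\Ar$ has $\Nat$ as an initial segment, and agrees with
$\Nat$ on bounded formulas with standard parameters \citep[Ch.~2]{Kaye}. If
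$a<b$ and $b-a$ is nonstandard, then $\lfloor(a+b)/2\rfloor$ lies between $a$
and $b$ at nonstandard distance from both. Hence $[0,c]$ contains a copy of
$\Q$ whenever $c$ is nonstandard.

Take a tuple $\bar g$ of new binary function symbols, and let $\Ch(c)$ be
\[\forall ij\,(i<j\le c\rightarrow\gamma(\bar g(c,i),\bar g(c,j))).\]
Since $\gamma$ is a gauge, we have:
\begin{equation}\label{standard}
\text{in an $\FF$-structure satisfying $\Ar$, if $\Ch(c)$ holds then $c$ is
standard.}
\end{equation}
In the other direction, let countably many countable $\gamma$-chains for one
rule $F\in\FF$ be given. Let $v:\Nat\to\R^n$ list all the points that occur in
them. This makes the standard model of arithmetic an $\FF$-structure, and
function symbols can be interpreted in it so as to enumerate the given chains.

(a) Every $\Sigma^0_2$ set has the form
$E=\{e\mid\exists c\forall l\,\delta(e,c,l)\}$ with $\delta$ bounded. Consider
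\[\Ar\wedge\exists c\,(\Ch(c)\wedge\forall l\,\delta(e,c,l)).\]
If this holds in an $\FF$-structure then the witness $c$ is standard, and
$\delta(e,c,l)$ is true for all $l\in\Nat$. So $e\in E$. If $e\in E$ with
witness $c$, then a chain of length $c+1$ makes the sentence true in an
$\FF$-structure on $\Nat$. Thus satisfiability is $\Sigma^0_2$-hard. Next, let
$c$ be a constant. Any finitely many of the sentences
$\Ar\wedge\Ch(c)\wedge c>m$, for $m\in\Nat$, hold together in some
$\FF$-structure. By \eqref{standard} the whole set does not.

(b) Every $\Sigma^1_1$ set has the form
$E=\{e\mid\exists Y\subseteq\Nat\ \eta(e,Y)\}$ with $\eta$ arithmetical. Treat
$Y$ as a new predicate. The sentence $\Ar\wedge\forall c\,\Ch(c)$ holds in some
$\FF$-structure by hypothesis, and by \eqref{standard} its arithmetic is
always standard. So $\Ar\wedge\forall c\,\Ch(c)\wedge\eta(e,Y)$ holds in some
$\FF$-structure iff $e\in E$.

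(c) For every $\Sigma^1_2$ set $E$ there are trees $K(e,Y)$ of finite sequences
of natural numbers, computable uniformly from $e$ and $Y\subseteq\Nat$, such
that $e\in E$ iff $K(e,Y)$ has no infinite branch for some $Y$. Also, a tree
has no infinite branch iff its Kleene-Brouwer ordering is a well-ordering. (For
these facts see \citealp[Ch.~16]{Rogers}.) Let $K'(e,Y)$ consist of the
sequences $(m_0,\dots,m_l)$ with
$(\lfloor m_0/3\rfloor,\dots,\lfloor m_l/3\rfloor)\in K(e,Y)$. Let $<_{e,Y}$ be
its Kleene-Brouwer ordering, which is arithmetically definable from $e$ and
$Y$.

If $K(e,Y)$ has no infinite branch then $<_{e,Y}$ is a well-ordering. If it has
a branch $b$, then $K'(e,Y)$ contains $(3b_0+\tau_0,\dots,3b_l+\tau_l)$
whenever $\tau_0,\dots,\tau_{l-1}\in\{0,2\}$ and $\tau_l=1$. No one of these
sequences extends another, so $<_{e,Y}$ orders them lexicographically, in type
$\Q$. Now take new unary function symbols $\bar h$, and consider
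\[\Ar\wedge\forall c\,\Ch(c)\wedge
\forall ij\,(i<_{e,Y}j\rightarrow\gamma(\bar h(i),\bar h(j))).\]
If this holds in an $\FF$-structure then its arithmetic is standard and
$<_{e,Y}$ contains no copy of $\Q$. So $e\in E$. Conversely, let $Y$ witness
$e\in E$, and let $\alpha$ be the order type of $<_{e,Y}$. Some $F\in\FF$ has a
chain of type $\max(\alpha,\omega)$. Its initial segments provide
interpretations for both $\bar g$ and $\bar h$.
\end{pf}

\section{Unanimity}

\subsection{An impossibility theorem}

For $x,y\in\R^n$, write $x\le y$ if $x_j\le y_j$ for all $j$. Write $x\ll_Cy$
if in addition $x_j<y_j$ for all $j\in C$. A rule is \emph{monotone} if
$x\le y$ implies $F(x)\le F(y)$. We let $\one$ denote a vector of ones.

\begin{defn}
A \emph{unanimity principle} is a family $\CC$ of nonempty subsets of $N$. The
class $\PP(\CC)$ consists of the monotone rules $F$ such that $F(x)<F(y)$
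whenever $x\ll_Cy$ for some $C\in\CC$. A \emph{dictatorship} is a rule of the
form $F(x)=x_i$.
\end{defn}

\noindent
So the reasons in any $C\in\CC$ prevail when they agree and are unopposed. The
family $\{N\}$ is the weak Pareto principle. The family of all singletons is
the strong Pareto principle, and its rules are the \emph{strictly increasing}
ones. The dictatorship $x_i$ belongs to $\PP(\CC)$ iff $i$ belongs to every
member of $\CC$.

\begin{thm}\label{imposs}
Let $\CC$ be a unanimity principle. Then $\PP(\CC)$ has a nonempty
axiomatizable subclass if and only if it contains a dictatorship. If it
contains none, then for every nonempty $\FF\subseteq\PP(\CC)$, $\Val(\FF)$ is
$\Pi^1_1$-hard and $\FF$ is not compact. In particular, this is so for every
nonempty class of strictly increasing rules.
\end{thm}

The proof uses the pattern behind example \eqref{jobs}. Given $i\in N$, write
points of $\R^n$ as $(a,y)$, where $a$ is the $i$th coordinate and $y$ lists
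the others. Let $\lambda_i$ be the pattern whose chains consist of pairs
$((a_r,y),(a_r,z))$ as follows. The lists $y$ and $z$ do not depend on $r$,
each coordinate of $y$ is less than the same coordinate of $z$, and
\begin{equation}\label{lex}
a_r<a_{r'}\quad\text{and}\quad F(a_r,z)<F(a_{r'},y)\qquad\text{whenever }r<r'.
\end{equation}
Along such a chain, reason $i$ has lexicographic priority over the rest.

\begin{lem}\label{nodense}
If some member of $\CC$ omits $i$, then $\lambda_i$ is a gauge for $\PP(\CC)$.
\end{lem}

\begin{pf}
Suppose that $F\in\PP(\CC)$ has a $\lambda_i$-chain indexed by $\Q$. For each
real $\rho$, let $b_\rho=\sup\{a_r\mid r\in\Q,\ r<\rho\}$, which is finite. Let
$J_\rho$ be the open interval from $F(b_\rho,y)$ to $F(b_\rho,z)$. It is
nonempty, because $(b_\rho,y)\ll_C(b_\rho,z)$ for any $C$ that omits $i$. Given
$\rho<\rho'$, choose rationals with $\rho<r<r'<\rho'$. Then $b_\rho\le a_r$ and
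$a_{r'}\le b_{\rho'}$, so by monotonicity and \eqref{lex},
\[F(b_\rho,z)\le F(a_r,z)<F(a_{r'},y)\le F(b_{\rho'},y).\]
Thus the $J_\rho$ are uncountably many disjoint nonempty open intervals, which
is impossible.
\end{pf}

\begin{lem}\label{long}
For every $F\in\PP(\{N\})$ there is $i\in N$ such that $F$ has
$\lambda_i$-chains of every finite length.
\end{lem}

\begin{pf}
We first recall why a monotone $F$ is continuous almost everywhere. On the
cube with corners $x\pm\varepsilon\one$, the values of $F$ lie between
$F(x-\varepsilon\one)$ and $F(x+\varepsilon\one)$. So $F$ is continuous at $x$
if the monotone function $c\mapsto F(x+c\one)$ is continuous at $0$. Hence the
set of discontinuities of $F$ meets each line parallel to $\one$ in a countable
set. The set of discontinuities of any function is Borel, so this one is null
by Fubini's theorem.

Choose one point from each interval $(m,m+1)$, $m\in\Nat$, independently and
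uniformly. Almost surely, $F$ is continuous at every strictly increasing
$n$-tuple of chosen points. Fix a set $H_0$ of chosen points with this
property.

Given $b_1<\dots<b_{n+1}$ in $H_0$, let $b^{(i)}$ be the $n$-tuple that results
from deleting $b_i$. Then $b^{(n+1)}\le\dots\le b^{(1)}$, and $b^{(i+1)}$
differs from $b^{(i)}$ only in coordinate $i$. Also $b^{(n+1)}\ll_Nb^{(1)}$, so
$F(b^{(i+1)})<F(b^{(i)})$ for some $i\in N$. Color $\{b_1,\dots,b_{n+1}\}$ with
the least such $i$. By Ramsey's theorem there is an infinite $H\subseteq H_0$
all of whose $(n+1)$-element subsets have the same color $i$.

Let $m$ be given. Choose from $H$, in increasing order, first $i-1$ numbers,
then $a_1<\dots<a_m$, then $n-i$ more. Let $y$ list the first and last groups.
By the choice of $H$, we have $F(a_1,y)<\dots<F(a_m,y)$. Since $F$ is
continuous at each $(a_r,y)$, there is $\varepsilon>0$ such that
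$z=y+\varepsilon\one$ satisfies $F(a_r,z)<F(a_{r+1},y)$ for all $r<m$. This
gives \eqref{lex}.
\end{pf}

\begin{pf}[Proof of Theorem \ref{imposs}]
A class consisting of one dictatorship is axiomatizable, by Lemma
\ref{transfer}. Suppose that $\PP(\CC)$ contains no dictatorship. Then each
$i$ is omitted by some member of $\CC$. By Lemma \ref{nodense}, every
$\lambda_i$ is a gauge for every $\FF\subseteq\PP(\CC)$. Since $\CC$ is
nonempty, any $F\in\FF$ belongs to $\PP(\{N\})$. Now apply Lemma \ref{long} and
parts (a) and (b) of Lemma \ref{gauge}.
\end{pf}

Let us return to Section \ref{exSec}. A model of \eqref{jobs} that obeys $F$
provides a $\lambda_1$-chain of type $\Q$ for $F$. By Lemma \ref{nodense}, $F$
is not strictly increasing. Matters are different if utilities are rational
and rules need only be defined on $\Q^2$. Let $f:\Q^2\to\Q$ be an embedding of
the lexicographic order, so that $f$ is strictly increasing. Take $D=\Q$ and
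$\W=\Q\times\{0,1\}$, with each world its own profile and $u_N=f$. Let $P$ hold
of $r$ just at $(r,0)$, and $Q$ just at $(r,1)$. Then \eqref{jobs} is true.
Indeed, the proof of Lemma \ref{transfer} shows that the logic of strictly
increasing functions $\Q^n\to\Q$ is r.e. \citet{OW12b} observe that real and
rational utilities give the same validities in the basic logic. The agreement
ends once reasons are aggregated by a strictly increasing rule.

\subsection{The complexity of a unanimity principle}

For the full classes $\PP(\CC)$ the complexity can be determined. The weak
Pareto principle turns out to be the strongest one whose class is
axiomatizable.

\begin{thm}\label{exact}
If $\CC\subseteq\{N\}$ then $\PP(\CC)$ is axiomatizable and compact. For every
other unanimity principle $\CC$, $\Val(\PP(\CC))$ is $\Pi^1_2$-complete.
\end{thm}

\begin{pf}
Let $\CC\subseteq\{N\}$. Apply Lemma \ref{transfer}, with $\Gamma$ saying that
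$f$ is monotone and satisfies the principle. Given such $f$ on $\Q^n$, put
$F(x)=\sup\{f(q)\mid q\in\Q^n,\ q\le x\}$. This is a finite, monotone extension
of $f$. If $x\ll_Ny$, there are rational points with $x\le q\ll_Nq'\le y$. So
if $N\in\CC$ then $F(x)\le f(q)<f(q')\le F(y)$, as required.

Now suppose that some member of $\CC$ omits $i$. Fix a strictly increasing
function $\mu:\R^n\to(0,1)$.

For the lower bound, let $\alpha$ be a countable ordinal, and let
$(a_\beta)_{\beta<\alpha}$ be a strictly increasing sequence of reals. Put two
reals in the same \emph{block} if the same $a_\beta$ lie at or below them.
Blocks are intervals, and distinct $a_\beta$ lie in distinct blocks. There are
countably many blocks, since $\alpha$ has countably many initial segments. So
we can choose reals $l_B<h_B$ for each block $B$, with $h_B<l_{B'}$ whenever
$B$ precedes $B'$. Define
\[F(x)=l_B+\mu(x)(h_B-l_B),\qquad\text{where $B$ is the block of }x_i.\]
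This rule is strictly increasing, so it belongs to $\PP(\CC)$. The pairs
$((a_\beta,\mathbf{0}),(a_\beta,\one))$ form a $\lambda_i$-chain of type
$\alpha$. Lemmas \ref{nodense} and \ref{gauge}(c) give $\Pi^1_2$-hardness.

For the upper bound, we must replace the quantifier over arbitrary rules in
\eqref{present} by a quantifier over countable objects. We do so by
interpolating between envelopes, a device familiar from work on the extension
of utility functions \citep[see][]{Cheb}. Let $Z$ be countable with
$\mathbb{Z}^n\subseteq Z\subseteq\R^n$, and let $f:Z\to\R$ be monotone. Put
\[f_-(x)=\sup\{f(z)\mid z\in Z,\ z\le x\},\qquad
f_+(x)=\inf\{f(z)\mid z\in Z,\ x\le z\}.\]
Both functions are finite and monotone, both extend $f$, and $f_-\le f_+$. We
claim that $f$ extends to a member of $\PP(\CC)$ iff
\begin{equation}\label{room}
f_-(x)<f_+(y)\quad\text{for all $x,y\in\R^n$ and $C\in\CC$ with }x\ll_Cy.
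\end{equation}
If $F$ is such an extension then $f_-(x)\le F(x)<F(y)\le f_+(y)$. Conversely,
assume \eqref{room} and let $F=(1-\mu)f_-+\mu f_+$. Then $F$ extends $f$, and
\begin{align*}
F(y)-F(x)={}&(1-\mu(x))\,(f_-(y)-f_-(x))+\mu(x)\,(f_+(y)-f_+(x))\\
&+(\mu(y)-\mu(x))\,(f_+(y)-f_-(y)).
\end{align*}
If $x\le y$ then all three terms are nonnegative. If $x\ll_Cy$ with $C\in\CC$
then $\mu(x)<\mu(y)$. The sum could then vanish only if
$f_-(x)=f_-(y)=f_+(y)$, contrary to \eqref{room}. This proves the claim.

Hence $\varphi$ is $\PP(\CC)$-satisfiable iff there are a presentation of
$\varphi$, a countable set $Z$ containing $\mathbb{Z}^n$ and the profiles of
the presentation, and a monotone $f:Z\to\R$, such that the presentation obeys
$f$ and \eqref{room} holds. These objects are coded by subsets of $\Nat$.
Condition \eqref{room} is $\Pi^1_1$ in the codes and the others are
arithmetical. So satisfiability is $\Sigma^1_2$, and validity is $\Pi^1_2$.
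\end{pf}

\section{Continuity}

Theorem \ref{imposs} leaves open many classes of rules, such as those that
contain $\min$ or $\max$. We now drop monotonicity and assume continuity
instead.

\subsection{Rank}

To learn whether $\min(x_1,x_2)$ exceeds $c$, it is enough to compare each
coordinate with one threshold. No finite list of thresholds does the same for
$x_1+x_2$. Descriptions of upper contour sets by thresholds are familiar in
multicriteria decision theory \citep{GMS}. What matters here is how many
thresholds are needed.

\begin{defn}
A set $U\subseteq\R^n$ is \emph{$k$-simple} just in case there are sets
$\Theta_1,\dots,\Theta_n$ of at most $k$ reals each, such that membership of
$x$ in $U$ depends only on which of $x_j<\theta$, $x_j=\theta$, $x_j>\theta$
holds, for each $j\in N$ and $\theta\in\Theta_j$. The \emph{rank} of a rule $F$
is the least $k$ such that $\{F>c\}=\{x\mid F(x)>c\}$ is $k$-simple for every
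real $c$. It is infinite if there is no such $k$.
\end{defn}

\noindent
The thresholds may depend on $c$. To test for simplicity, call a closed
interval $[a,b]$ with $a<b$ a \emph{$j$-switch} of $U$ if there are two points,
one inside $U$ and one outside, that have $a$ and $b$ as their $j$th
coordinates and agree elsewhere.

\begin{lem}\label{switch}
$U$ is $k$-simple iff for no $j$ does $U$ have $k+1$ pairwise disjoint
$j$-switches.
\end{lem}

\begin{pf}
If $U$ is $k$-simple then every $j$-switch contains a member of $\Theta_j$, so
at most $k$ of them are pairwise disjoint.

For the converse we use Gallai's argument on piercing intervals. Given finitely
many $j$-switches, mark the least right endpoint, discard the intervals that
contain it, and repeat. The intervals that supply the marks are pairwise
disjoint, so at most $k$ points are marked, and every given interval contains
one. By the compactness of $[-\infty,\infty]^k$, there is a set $\Theta_j$ of
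at most $k$ reals that meets all the $j$-switches. Suppose that $x$ and $y$
compare alike with these thresholds. Pass from $x$ to $y$ one coordinate at a
time. If $x_j\ne y_j$, the closed interval between them misses $\Theta_j$, and
so is not a $j$-switch. Hence membership in $U$ never changes.
\end{pf}

A \emph{$j$-ladder} for $F$ is a finite sequence of pairs $(p^r,q^r)$ of
points, its \emph{rungs}, such that $p^r$ and $q^r$ agree outside coordinate
$j$, and
\begin{equation}\label{ladder}
\max(p^r_j,q^r_j)<\min(p^{r'}_j,q^{r'}_j)\ \text{ for }r<r',\qquad
F(p^r)<F(q^{r'})\ \text{ for all }r,r'.
\end{equation}
Disjoint $j$-switches of a set $\{F>c\}$ give a $j$-ladder. Conversely, a
$j$-ladder gives disjoint $j$-switches of $\{F>c\}$ for $c=\max_rF(p^r)$. So by
Lemma \ref{switch}:
\begin{equation}\label{rankladder}
F\text{ has rank greater than $k$ iff it has a ladder with $k+1$ rungs.}
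\end{equation}

\subsection{Axiomatizable classes of continuous rules}

\begin{defn}
A \emph{law} is a universally quantified finite disjunction of inequalities
$\tau\le\tau'$, where $\tau$ and $\tau'$ are terms built from variables and the
symbol $f$. The class \emph{defined} by a set of laws consists of the
continuous rules that satisfy them all.
\end{defn}

\noindent
Equations are pairs of laws, so symmetry, idempotence and associativity can be
expressed. So can monotonicity. For $n=2$ and the first argument, the law is
$x'\le x\vee f(x,y)\le f(x',y)$. The inequalities in \eqref{ladder} are strict,
and agreement outside coordinate $j$ can be arranged by sharing variables.
Hence by \eqref{rankladder}, the class $\RR_k$ of all continuous rules of rank
at most $k$ is defined by $n$ laws. A class of continuous rules has
\emph{bounded rank} if it is included in some $\RR_k$.

\begin{thm}\label{cont}
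Let $\FF$ be a class of continuous rules.
\begin{enumerate}
\item If $\FF$ does not have bounded rank, then $\Val(\FF)$ is $\Pi^0_2$-hard
and $\FF$ is not compact. If some member has infinite rank, then $\Val(\FF)$ is
$\Pi^1_1$-hard.
\item If $\FF$ has bounded rank and is defined by a set $\Sigma$ of laws, then
$\FF$ is compact. If moreover $\Sigma$ is r.e., then $\FF$ is axiomatizable.
\end{enumerate}
\end{thm}

\begin{pf}
(a) For $j\in N$, let $\kappa_j$ be the pattern whose chains consist of tuples
of points $(p^r,q^r,a,b,g,h)$ as follows. The points $a,b,g,h$ do not depend on
$r$. The points $p^r$ and $q^r$ lie in the box $\{x\mid g\le x\le h\}$ and agree
outside coordinate $j$. The first condition in \eqref{ladder} holds, and
\[F(p^r)\le F(a)<F(b)\le F(q^r).\]
Suppose that a continuous $F$ had an infinite $\kappa_j$-chain. The intervals
between $p^r_j$ and $q^r_j$ are disjoint and lie in $[g_j,h_j]$. So for
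suitable $r$, the points $p^r$ and $q^r$ are as close as we like. Yet
$F(q^r)-F(p^r)\ge F(b)-F(a)>0$. This contradicts the uniform continuity of $F$
on the box. Thus $\kappa_j$ is a gauge for $\FF$.

A $j$-ladder with $m\ge1$ rungs gives a $\kappa_j$-chain of length $m$. For $a$
take a $p^r$ of greatest $F$-value, for $b$ a $q^r$ of least $F$-value, and for
$g,h$ the corners of a box that contains the ladder. Suppose that $\FF$ does
not have bounded rank. By \eqref{rankladder} and the finiteness of $N$, there
is $j$ such that members of $\FF$ have arbitrarily long $j$-ladders. If some
$F\in\FF$ has infinite rank, then $F$ alone has arbitrarily long $j$-ladders
for some $j$. Apply parts (a) and (b) of Lemma \ref{gauge}.

(b) Let $\FF\subseteq\RR_k$. Let $\Gamma$ consist of $\Sigma$, the axioms for
dense linear order without endpoints, and sentences saying that:
\begin{quote}
$f$ is continuous in the order topology; $f$ is bounded on every bounded box;
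and for every $c$, the set $\{f>c\}$ is $k$-simple.
\end{quote}
These statements are first-order, and every member of $\FF$ satisfies them. By
Lemma \ref{transfer}, it suffices to extend an arbitrary $f$ with
$\langle\Q,<,f\rangle\models\Gamma$ to a member of $\FF$.

For $c\in\Q$, the set $U_c=\{x\in\Q^n\mid f(x)>c\}$ is $k$-simple with rational
thresholds. It is therefore defined in $\langle\Q,<\rangle$ by a
quantifier-free formula with parameters. Let $V_c$ be the set that the same
formula defines in $\R^n$, so that $V_c\cap\Q^n=U_c$. By $\Gamma$, the sets
$U_c$ have the following properties in $\Q^n$. Each is open. For $c<c'$, the
closure of $U_{c'}$ is included in $U_c$. And each box with rational corners is
included in some $U_c$ and disjoint from another. Once the relevant $c$, $c'$
and box are fixed, these are first-order statements about
$\langle\Q,<\rangle$ with parameters. Since $\langle\Q,<\rangle$ is an
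elementary substructure of $\langle\R,<\rangle$, the sets $V_c$ have the same
properties in $\R^n$.

As in the proof of Urysohn's lemma, put
\[F(x)=\sup\{c\in\Q\mid x\in V_c\}.\]
This is finite, by the property concerning boxes, and it equals $f(x)$ for
$x\in\Q^n$. For each real $\rho$,
\[\{F>\rho\}=\bigcup_{c>\rho}V_c\qquad\text{and}\qquad
\{F<\rho\}=\bigcup_{c<\rho}(\R^n\setminus\overline{V_c}).\]
Both sets are open, so $F$ is continuous. Finally, consider a law in $\Sigma$.
The real assignments that satisfy its disjunction under $F$ form a closed set.
This set contains every rational assignment, because $F$ extends $f$ and $f$
takes rational values. So $F$ satisfies the law, and $F\in\FF$.
\end{pf}

No $\Pi^0_2$-hard set is r.e., and each $\RR_k$ is defined by finitely many
laws. So we have:

\begin{cor}\label{dich}
For a class of continuous rules defined by an r.e.\ set of laws,
axiomatizability, compactness and bounded rank are equivalent. An arbitrary
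class of continuous rules is included in an axiomatizable class of continuous
rules if and only if it has bounded rank.
\end{cor}

Both lower bounds in Theorem \ref{cont}(a) are attained.

\begin{prop}
\begin{enumerate}
\item $\Val(\FF)$ is $\Pi^1_1$-complete if $\FF$ is defined by an r.e.\ set of
laws and has a member of infinite rank. The same holds if $\FF$ is the class of
continuous strictly increasing rules, or consists of just the rule
$x_1+\dots+x_n$.
\item $\Val(\bigcup_k\RR_k)$ is $\Pi^0_2$-complete.
\end{enumerate}
\end{prop}

\begin{pf}
(a) Hardness follows from Theorems \ref{cont} and \ref{imposs}. A continuous
rule is coded by its restriction to $\Q^n$, and the codes form an arithmetical
set (the restriction must be uniformly continuous on each bounded box). In each
case, membership in $\FF$ is arithmetical in the code. Laws need only be
checked at rational assignments. Strict increase says that for each coordinate,
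all rationals $a<b$, and each rational box, $F(b,y)-F(a,y)$ has a positive
lower bound over the rational $y$ in the box. So by \eqref{present},
satisfiability is $\Sigma^1_1$.

(b) The set in question is $\bigcap_k\Val(\RR_k)$. By the proof of Theorem
\ref{cont}(b), $\Val(\RR_k)$ is r.e.\ uniformly in $k$, so the intersection is
$\Pi^0_2$. The rule $F(x)=\max_{0\le m\le k}\min(x_1-m,\,x_2+m)$, with $m$
ranging over integers, has rank at most $k+1$. Its rank is exactly $k+1$,
because each $[m,m+\frac12]$ is a $1$-switch of $\{F>0\}$ (take
$x_2=\frac12-m$). Hardness now follows from Theorem \ref{cont}(a).
\end{pf}

\subsection{Trade-offs}

To weigh one reason against another is to let a little more of the first make
up for a little less of the second. The next proposition shows that no rule in
an axiomatizable class of continuous rules does this throughout any open
region.

\begin{prop}
Let $F$ be a continuous rule of finite rank. Then every nonempty open box
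$B\subseteq\R^n$ includes a nonempty open box on which $F$ depends on at most
one coordinate.
\end{prop}

\begin{pf}
We count only switches that are witnessed by points of $B$. Two facts will be
used. A switch of $\{F>c\}$ remains a switch when $c$ is slightly increased.
And one of the two halves of a switch is again a switch of the same set.

Choose $c$ and families $\II_1,\dots,\II_n$, where $\II_j$ consists of pairwise
disjoint $j$-switches of $\{F>c\}$, so that the total number of intervals is as
large as possible. By Lemma \ref{switch}, a maximum exists. If it is zero then
$F$ is constant on $B$. Otherwise, fix $j$ with $\II_j\ne\emptyset$, and fix
witnesses $p,q\in B$ for one of its members. After increasing $c$ slightly, we
may assume that $F(p)<c<F(q)$. These inequalities persist as the shared
coordinates of $p$ and $q$ range over some open box $V\subseteq\R^{n-1}$,
small enough that the points stay in $B$.

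Halve the members of the families $\II_i$, $i\ne j$, until $V$ includes a
nonempty open box $V'$ whose $i$th side misses every member of $\II_i$, for
each $i\neq j$. Choose $\varepsilon>0$ so that all the resulting intervals, and
those of $\II_j$, are switches of $\{F>c'\}$ whenever $c\le c'<c+\varepsilon$.
By the intermediate value theorem, some $x\in B$ satisfies
$c<F(x)<c+\varepsilon$ and has its coordinates other than $j$ in $V'$. Both
conditions hold throughout an open box $B'\subseteq B$ around $x$.

Suppose that $F$ took different values at two points of $B'$ that differ only
in a coordinate $i\ne j$. Let $c'$ be the smaller value. Then $\{F>c'\}$ would
have an $i$-switch disjoint from all members of $\II_i$, contrary to
maximality. So on $B'$, $F$ depends only on $x_j$.
\end{pf}

\subsection{Single rules}

An axiomatizable class may have subclasses that are not axiomatizable, so
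Corollary \ref{dich} does not settle the logic of an individual rule of finite
rank. We do not classify all such rules. But there is a complete answer for
continuous rules that \emph{commute with translation}, in the sense that
$F(x+c\one)=F(x)+c$ for all $x$ and $c$. These include weighted averages,
order statistics, and mixtures of the two.

\begin{thm}\label{single}
Let $F$ be a continuous rule that commutes with translation. Then $\{F\}$ is
axiomatizable if and only if there are $a\in\R^n$ and a nonempty family $\GG$
of nonempty subsets of $N$ such that
\begin{equation}\label{maxmin}
F(x)=\max_{C\in\GG}\ \min_{j\in C}\ (x_j-a_j).
\end{equation}
In every other case, $\Val(\{F\})$ is $\Pi^1_1$-hard.
\end{thm}

\begin{pf}
Subtracting $a_j$ from $u_j$ changes no truth values. So a rule of the form
\eqref{maxmin} has the same validities as the corresponding rule with $a=0$,
and these are r.e.\ by the remark after Lemma \ref{transfer}. If $F$ has
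infinite rank then Theorem \ref{cont}(a) applies. It remains to show that
finite rank at least $2$ implies $\Pi^1_1$-hardness, and that rank at most $1$
implies \eqref{maxmin}. We use the fact that $\{F>c\}=\{F>0\}+c\one$. Thus, if
the $\Theta_j$ are sets of thresholds for $\{F>0\}$, then the $\Theta_j+c$ are
sets of thresholds for $\{F>c\}$.

Suppose that the rank is finite and at least $2$. By \eqref{rankladder}, for
some $j$ there is a $j$-ladder with two rungs. In any such ladder, the two
rungs give disjoint $j$-switches of one set $\{F>c\}$, and each contains a
member of $\Theta_j+c$. So the $j$th coordinates of the ladder span an interval
of length at least $\delta$, where $\delta>0$ is the least distance between
distinct members of $\Theta_j$. Consider the pattern whose chains consist of
two-rung $j$-ladders, accompanied by two fixed points $g,h$. It requires that
all $j$th coordinates of the ladders lie in $[g_j,h_j]$, and that those of each
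ladder lie below those of every later one. A chain has at most
$(h_j-g_j)/\delta$ members, so the pattern is a gauge for $\{F\}$. Translating
one ladder by successive multiples of $c\one$, for large $c$, gives chains of
every finite length. Lemma \ref{gauge}(b) applies.

Now suppose that the rank is at most $1$. We may take $\Theta_j=\{a_j\}$ for
each $j$. Let $G(x)=F(x+a)$. If $c$ differs from all coordinates of $x$, then
whether $G(x)>c$ depends only on the set $\{j\mid x_j>c\}$. Let $\GG$ be the
family of sets for which the answer is yes. Fixing $x$ and letting $c$ be very
small or very large shows that $N\in\GG$ and $\emptyset\notin\GG$.

Also, $\GG$ is closed under supersets. For let $C\in\GG$ and
$C\subseteq C'\subseteq N$. Let $x_j$ be $3$ on $C$, $1$ on $C'\setminus C$, and
$-1$ elsewhere. Then $G(x)>2$, hence $G(x)>0$, hence $C'\in\GG$. It follows
that for each $x$ and all but finitely many $c$,
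\[G(x)>c\quad\text{iff}\quad\max_{C\in\GG}\min_{j\in C}x_j>c.\]
So the two quantities are equal, which gives \eqref{maxmin}.
\end{pf}

Thus the minimum, the maximum and (for odd $n$) the median each have an
axiomatizable logic. The average does not, and neither does any proper mixture
of the minimum and the maximum. The rule $\max(x_2,\min(x_1,x_2+1))$ has rank
$2$. It belongs to the axiomatizable class $\RR_2$, but its own logic is
$\Pi^1_1$-hard.

\section*{Appendix}

Here we supply the two translations between preference logic and first-order
logic.

\begin{pf}[Proof of Lemma \ref{trans}]
Besides $<$ and the $u_X$, the vocabulary has a relation $Q^\dagger(w,\bar x)$
for each $Q\in\SIG$. It also has a world-valued function symbol
$s_\theta(w,\bar x)$ for each formula $\theta$ with free variables $\bar x$.
The translation sends $Q\bar x$ to $Q^\dagger(w,\bar x)$, leaves identities
alone, and commutes with $\neg$, $\wedge$ and $\exists$. If $\theta$ and $\psi$
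have free variables $\bar x$ and $\bar y$, it sends $\theta\succeq_X\psi$ to
\[\exists v\,\theta^\dagger(v,\bar x)\wedge\exists v\,\psi^\dagger(v,\bar y)
\wedge u_X(s_\theta(w,\bar x))\ge u_X(s_\psi(w,\bar y)).\]
The theory $T$ says that $<$ is a linear order, and contains the universal
closures of the following formulas. In the second, $\bar x$ and $\bar y$ are
renamed so as to be disjoint.
\begin{gather*}
\exists v\,\theta^\dagger(v,\bar x)\rightarrow
\theta^\dagger(s_\theta(w,\bar x),\bar x)\\
\forall v\,(\theta^\dagger(v,\bar x)\leftrightarrow\psi^\dagger(v,\bar y))
\rightarrow s_\theta(w,\bar x)=s_\psi(w,\bar y)
\end{gather*}
Given a model, read the $Q^\dagger$ off from $t$. Let $A$ be the proposition
that $\theta$ expresses of $\bar a$. Put $s_\theta(w,\bar a)=s(w,A)$ if
$A\neq\emptyset$, and $s_\theta(w,\bar a)=w$ otherwise. By induction on
formulas the translation preserves truth, and the axioms follow.

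Given a structure as in (b), read $t$ off from the $Q^\dagger$. If the nonempty
set $A$ is defined by $\theta^\dagger(v,\bar a)$, put
$s(w,A)=s_\theta(w,\bar a)$. This is well defined by the second axiom, and
belongs to $A$ by the first. On other nonempty sets, let $s$ select
arbitrarily. Induction on formulas again shows that truth is preserved.
\end{pf}

\begin{pf}[Proof of Lemma \ref{coding}]
Replace functions and constants by their graphs, and conjoin to each sentence
the statement that these are graphs of functions. So we may assume that the
symbols other than the $\sqsubseteq_X$ are relations $R_1,\dots,R_m$ of
positive arity. Adapting a device of \citet{Kripke}, let $\pi(x,y)$ be
$\forall z\,(Pz\leftrightarrow(z=x\vee z=y))$. Call $x$ and $y$ \emph{neighbors}
if $\lozenge\pi(x,y)$, and call $x$ \emph{looped} if it is its own neighbor.

The sentence $\sigma^\circ$ says that some individual is looped, and that
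$\sigma$ holds after the following changes. Its quantifiers are restricted to
looped individuals. Each $x\sqsubseteq_Xy$ is replaced by
$\pi(x,x)\preceq_X\pi(y,y)$. And each $R_l(x_1,\dots,x_r)$ is replaced by a
formula that says:
\begin{quote}
there is a list $y_1,\dots,y_r,z_1,\dots,z_l$ of distinct unlooped individuals,
such that the neighbors of each are exactly those next to it in the list,
together with $x_i$ in the case of $y_i$.
\end{quote}

Suppose that every $\sigma^\circ$ with $\sigma\in\Delta$ is true at a world $w$
of a model that obeys $F\in\FF$. The replacement formulas, evaluated at $w$,
define a structure on the looped individuals that satisfies $\Delta$. For
looped $a$, let $v(a)$ be the profile of the world that $s$ selects at $w$ from
the proposition expressed by $\pi(a,a)$. Then $F$ and $v$ show that this is an
$\FF$-structure.

Conversely, let $\Delta$ hold in an $\FF$-structure with universe $A$,
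witnessed by $F$ and $v$. Form a graph by putting a loop at each $a\in A$. For
each $l$ and each $(a_1,\dots,a_r)\in R_l$, add a path
$y_1,\dots,y_r,z_1,\dots,z_l$ of new vertices, and join each $y_i$ to $a_i$.
Let $D$ be the set of vertices. Let $\W$ be the set of edges, regarded as sets
of one or two vertices, and put $t(w,P)=w$. Other predicates are empty. Give
the world $\{a\}$ the profile $v(a)$, give the remaining worlds any profiles,
and define $u_N$ by $F$. Let $s$ be any selection function.

In this model the neighbor relation is that of the graph, and the looped
individuals are the members of $A$. A list of the kind described above is a
connected component of the unlooped part of the graph, so it is one of the
added paths. The $y_i$ are the vertices of that path that have looped
neighbors. Since $l\ge1$, the path determines $l$ and the order of the $y_i$.
So the formula replacing $R_l$ defines $R_l$. Finally, $\pi(a,a)$ is true only
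at the world $\{a\}$, so the formula replacing $\sqsubseteq_X$ defines
$\sqsubseteq_X$. Hence every $\sigma^\circ$ with $\sigma\in\Delta$ is true at
every world.
\end{pf}

\begin{small}
\begin{thebibliography}{99}

\bibitem[Abadi and Halpern(1994)]{AH}
M.~Abadi and J.~Y. Halpern. Decidability and expressiveness for first-order
logics of probability. \emph{Information and Computation}, 112:1--36, 1994.

\bibitem[Arrow(1963)]{Arrow}
K.~J. Arrow. \emph{Social Choice and Individual Values}. Wiley, second edition,
1963.

\bibitem[Baaz et~al.(2007)]{BPZ}
M.~Baaz, N.~Preining, and R.~Zach. First-order G\"odel logics. \emph{Annals of
Pure and Applied Logic}, 147:23--47, 2007.

\bibitem[Chebotarev(2002)]{Cheb}
P.~Chebotarev. On the extension of utility functions. In A.~S. Tangian and
J.~Gruber, editors, \emph{Constructing and Applying Objective Functions}.
Springer, 2002.

\bibitem[Debreu(1954)]{Debreu}
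G.~Debreu. Representation of a preference ordering by a numerical function. In
R.~M. Thrall, C.~H. Coombs, and R.~L. Davis, editors, \emph{Decision
Processes}, pages 159--165. Wiley, 1954.

\bibitem[Greco et~al.(2004)]{GMS}
S.~Greco, B.~Matarazzo, and R.~S{\l}owi\'nski. Axiomatic characterization of a
general utility function and its particular cases in terms of conjoint
measurement and rough-set decision rules. \emph{European Journal of Operational
Research}, 158:271--292, 2004.

\bibitem[Kaye(1991)]{Kaye}
R.~Kaye. \emph{Models of Peano Arithmetic}. Oxford University Press, 1991.

\bibitem[Krantz et~al.(1971)]{KLST}
D.~H. Krantz, R.~D. Luce, P.~Suppes, and A.~Tversky. \emph{Foundations of
Measurement}, volume~I. Academic Press, 1971.

\bibitem[Kripke(1962)]{Kripke}
S.~A. Kripke. The undecidability of monadic modal quantification theory.
\emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik},
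8:113--116, 1962.

\bibitem[Montagna(2005)]{Montagna}
F.~Montagna. On the predicate logics of continuous t-norm BL-algebras.
\emph{Archive for Mathematical Logic}, 44:97--114, 2005.

\bibitem[Osherson and Weinstein(2012a)]{OW12a}
D.~Osherson and S.~Weinstein. Preference based on reasons. \emph{The Review of
Symbolic Logic}, 5(1):122--147, 2012a.

\bibitem[Osherson and Weinstein(2012b)]{OW12b}
D.~Osherson and S.~Weinstein. Quantified preference logic. arXiv:1208.2921,
2012b.

\bibitem[Osherson and Weinstein(2013)]{OW13}
D.~Osherson and S.~Weinstein. Modal logic for preference based on reasons. In
\emph{In Search of Elegance in the Theory and Practice of Computation}, Lecture
Notes in Computer Science 8000, pages 516--541. Springer, 2013.

\bibitem[Rogers(1967)]{Rogers}
H.~Rogers, Jr. \emph{Theory of Recursive Functions and Effective
Computability}. McGraw-Hill, 1967.

\end{thebibliography}
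\end{small}

\end{document}
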